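# A Logarithmic Threshold for Computing Approximate Differential Equivalences under SETH

Claude

*Autonomous unpublished manuscript*

**Abstract.** Partition refinement computes exact lumpings of linear systems in near-linear time. We ask how far this extends to approximate differential equivalence, which relates variables of polynomial ordinary differential equations (ODEs) up to a tolerance $\varepsilon$. The answer depends on the *width* $k$: the largest number of monomials per variable or, for integer coefficients, the smaller of that number and $\varepsilon$. For systems of fixed degree with $n$ variables and size $p$, we prove that the coarsest forward or backward equivalence (i) cannot be computed in time $O(p^{2-\gamma})$, for any $\gamma>0$, once widths $\omega(\log n)$ are allowed, unless the Strong Exponential Time Hypothesis (SETH) fails; (ii) can be computed in expected time $p^{1+o(1)}$ when $k=o(\log n)$; and (iii) can always be computed in time $np$, up to logarithmic factors. The lower bound holds already for tree-shaped electric circuits. Both upper bounds depend polynomially on the degree.

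## 1 Introduction

Large systems of ODEs arise in biochemistry, circuit design and performance analysis, and they are often reduced before they are solved. Backward and forward differential equivalence (BDE and FDE) do this by partitioning the variables [7]. Since exact equivalences are destroyed by small changes of the parameters, Cardelli, Tribastone, Tschaikowski and Vandin introduced the approximate variants $\varepsilon$-BDE and $\varepsilon$-FDE [8] (reviewed in Section 2; see also [6]). They compute the coarsest such partition in a number of steps bounded by an unspecified polynomial in the size $p$ of the system. In the forward case the polynomial is in $2^d p$, where $d$ is the degree [8, Theorem 3].

Exact bisimulation and Markov chain lumping take only $O(p\log n)$ time on $n$ states [18, 21]. We determine how much of this efficiency survives the introduction of a tolerance. The deciding parameter is the *width* $k$. It is the largest number of monomials per variable, and it is capped by $\varepsilon$ when the coefficients are integers.

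We first show that, under SETH, the problem needs essentially quadratic time at widths of order $\log n$ (Section 3). The hard instances are resistor-capacitor trees. It is hard even to tell whether such a circuit reduces to logarithmically many variables, or admits no reduction at a slightly larger tolerance.

We then show that the logarithm cannot be lowered (Section 4). For $k=o(\log n)$ and fixed degree, a randomized algorithm that never errs takes almost linear expected time. For bounded $k$ its overhead is polylogarithmic. This covers sparse models with arbitrary tolerance, such as the H-trees of [8], and arbitrary graphs with bounded tolerance. A simpler algorithm shows that the exponent 2 of the lower bound is optimal. Neither has an exponential dependence on $d$.

The difficulty is that approximate equivalence is the transitive closure of a closeness relation. This relation can hold for quadratically many pairs, and it changes in each of up to $n$ rounds of refinement. We never build it. Instead we maintain a sparse random subgraph with the same components, which changes rarely and is repaired by near-neighbor queries.

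*Further related work.* The closest algorithmic result we know is by Squillace et al. [20]. They compute a different kind of approximate partition, with a separate tolerance for each block, in time $O(mn)$ on graphs with $m$ edges. They also observe that the usual rule of discarding the largest block is unsound there. Minimizing the number of blocks is NP-hard for notions defined without transitive closure [16, 17]. For exact equivalences, $\Omega(m\log n)$ bounds hold for restricted classes of algorithms [5, 14]. We know of no earlier superlinear lower bound, or almost linear algorithm, for the equivalences of [8].

Our lower bound derives from the hardness of closest pair [1, 19]. The search structure of Lemma 3 adapts the errata trees of Cole, Gottlieb and Lewenstein [11] to numerical entries. The labels of Lemma 4 are Cohen's least-element labels [10]. Random priorities are an established way to build spanners and keep them stable under deletions [2, 12, 13], but those algorithms read every edge. Connectivity of implicitly given geometric graphs is studied in [3, 9], for objects in fixed dimension.

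*Notation and basic definitions.* For a vector or polynomial, $\|\cdot\|_1$ is the sum of the absolute values of its coefficients, and $\|\cdot\|_0$ is the number of nonzero ones. Logarithms are binary, and $\tilde O$ hides factors polynomial in $d$ and $\log p$. We use a word RAM. In upper bounds, an arithmetic operation on coefficients counts as one step; we only form integer combinations of the input numbers with multipliers of $O(d+\log p)$ bits. SETH states that for every $\gamma>0$ there is $q$ such that no bounded-error algorithm solves $q$-SAT on $N$ variables in time $O(2^{(1-\gamma)N})$.

## 2 Background

We consider systems $\dot x_i=q_i$ over $\mathcal S=\{x_1,\dots,x_n\}$, where the $q_i$ are polynomials of degree at most $d$, with $d\ge1$. Each is given as a list of nonzero *terms* with distinct monomials. The size $p$ is $n$ plus the total number of terms. Initial conditions play no role.

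For a partition $\mathcal H$ of $\mathcal S$, let $q_i^{\mathcal H}$ be $q_i$ with every variable replaced by a symbol for its block. For $H\in\mathcal H$, let $Q_H=\sum_{x_l\in H}q_l$.

**Definition 1 (Approximate BDE and FDE [8]).** The backward and forward *defects* of $x_i\ne x_j$ are

$$D^B(i,j)=\|q_i^{\mathcal H}-q_j^{\mathcal H}\|_1,$$

$$D^F(i,j)=\sum_{H\in\mathcal H}\big\|Q_H-Q_H[x_i/s(x_i+x_j),\ x_j/(1-s)(x_i+x_j)]\big\|_1,$$

where brackets denote simultaneous substitution and $s$ is a new variable. Fix $\chi\in\{B,F\}$ and $\varepsilon\ge0$. The graph $\Gamma(\mathcal H)$ on $\mathcal S$ joins $x_i$ and $x_j$ if $D^\chi(i,j)\le\varepsilon$ or $D^\chi(j,i)\le\varepsilon$, and has a loop at every vertex. The partition is an *$\varepsilon$-BDE* (for $\chi=B$) or an *$\varepsilon$-FDE* (for $\chi=F$) if each block lies within a connected component of $\Gamma(\mathcal H)$.

For nonlinear systems $D^F$ need not be symmetric, so we have read the closure in [8] as the generated equivalence relation.

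Given an initial partition $\mathcal G$, the algorithm of [8] iterates

$$\mathcal H_0=\mathcal G,\qquad \Gamma_t=\Gamma(\mathcal H_t),\qquad \mathcal H_{t+1}=\mathcal H_t\wedge\{\text{components of }\Gamma_t\}\tag{1}$$

until nothing changes, where $\wedge$ is common refinement. There are at most $n$ rounds. By the triangle inequality, refining a partition cannot decrease a defect. Hence $\Gamma_0\supseteq\Gamma_1\supseteq\cdots$, and any $\varepsilon$-BDE/FDE that refines $\mathcal H_t$ also refines $\mathcal H_{t+1}$. The output is therefore the coarsest $\varepsilon$-BDE/FDE refining $\mathcal G$.

**Definition 2 (Width).** For $\chi=B$, let $\Delta$ be the largest number of terms in a derivative. For $\chi=F$, let $\Delta$ be the largest number of terms of the system in which one variable occurs. The *width* is $k=\min(\Delta,\lfloor\varepsilon\rfloor)$ if all coefficients are integers, and $k=\Delta$ otherwise.

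*Example 1.* Take $\chi=B$, $\varepsilon=2$, $\mathcal G=\{\mathcal S\}$ and

$$\dot x_1=-9x_1,\quad \dot x_2=x_1-x_2,\quad \dot x_3=2x_1-2x_3,\quad \dot x_4=3x_1-3x_4,\quad \dot x_5=7x_1-7x_5 .$$

The width is 2. The graph $\Gamma_0$ isolates $x_1$. Apart from loops, $\Gamma_1$ has only the edges $x_2x_3$ and $x_3x_4$. The output is $\{\{x_1\},\{x_2,x_3,x_4\},\{x_5\}\}$.

## 3 Lower Bounds

In this section $\mathcal G=\{\mathcal S\}$. An *RC tree* is a circuit whose nodes are joined by a tree of resistors. Each node has a capacitor, and possibly a resistor, to ground. Its voltages obey $\dot x=Ax$ with $A=-C^{-1}L$, where $C$ is diagonal and $L$ is symmetric. Its charges $z=Cx$ therefore obey $\dot z=A^{\mathsf T}z$. In both systems $p=O(n)$.

We use the following result.

**Theorem 1 (Rubinstein [19]).** *Assume SETH. For every $\gamma>0$ there are $c_0,\xi_0>0$ with the following property. Given two sets of $N$ vectors in $\{0,1\}^h$, where $h=\lceil c_0\log N\rceil$, the least Hamming distance between the sets cannot be approximated within a factor $1+\xi_0$ in time $O(N^{2-\gamma})$.*

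**Theorem 2.** *Assume SETH. For every $\gamma>0$ there are $c,\xi>0$ such that no bounded-error algorithm running in time $O(n^{2-\gamma})$ distinguishes the following cases, given the voltage equations of an RC tree with integer coefficients of $O(\log n)$ bits and $\Delta,\varepsilon\le c\log n$:*

- *(a) the coarsest $\varepsilon$-BDE has at most $c\log n$ blocks;*
- *(b) the coarsest $(1+\xi)\varepsilon$-BDE has $n$ blocks.*

*The same holds for FDE and the charge equations.*

*Proof.* We may assume $\gamma<1/2$. Take $c_0,\xi_0$ from Theorem 1 for $\gamma/2$, and let $\delta$ be the distance between two given sets of $N\ge2$ vectors. It suffices to distinguish $\delta\le r$ from $\delta>(1+\xi_0)r$ for each $r\in\{0,\dots,h\}$, because the least accepted $r$ satisfies $r\le\delta\le(1+\xi_0)r$.

Choose a constant $\eta>0$ such that Hamming balls of radius $\eta h$ have $O(\sqrt N)$ points. For $r\le\eta h$, enumerating these balls decides whether $\delta\le r$ in time $N^{3/2+o(1)}$. For $r>\eta h$, put

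$$\varepsilon=2h+2r,\qquad \xi=\min(1,\xi_0\eta/2),\qquad M=8h+1 .$$

Then $\varepsilon\le4h$ and $(1+\xi)\varepsilon<M$.

List the vectors as $u^1,\dots,u^{2N}$, with the first set at odd positions and the second at even positions. Let $T_i$ consist of the pairs $(j,u^i_j)$ and $(j,\mathrm{side}_i)$ for $1\le j\le h$, where $\mathrm{side}_i$ is the symbol "odd" or "even" according to $i$. Number the possible pairs $1,\dots,4h$. We have $|T_i|=2h$ and

$$|T_i\triangle T_j|=2\|u^i-u^j\|_0+\begin{cases}0&\text{if }i\equiv j\pmod 2,\\ 2h&\text{otherwise.}\end{cases}\tag{2}$$

Let $g_0=g_{2N}=0$ and $g_i=(2N+i)M$ for $0<i<2N$. Consider the system

$$\begin{aligned}\dot x_i&=g_{i-1}(x_{i-1}-x_i)+g_i(x_{i+1}-x_i)+\sum_{l\in T_i}(y_{i,l}-x_i),&&1\le i\le2N,\\ \dot y_{i,l}&=lM\,(x_i-2y_{i,l}),&&l\in T_i .\end{aligned}$$

This is an RC tree. The $x_i$ have unit capacitance and form a path with conductances $g_i$. Each $y_{i,l}$ has capacitance $1/(lM)$ and unit resistors to $x_i$ and to ground. Moreover $n=2N(2h+1)$ and $\Delta\le2h+3$.

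Run (1) with tolerance $\varepsilon$ or $(1+\xi)\varepsilon$. The coefficients of $\dot x_i$ sum to $0$, and those of $\dot y_{i,l}$ sum to $-lM$. So $\mathcal H_1$ consists of $X=\{x_1,\dots,x_{2N}\}$ and the nonempty sets $Y_l=\{y_{i,l}:l\in T_i\}$, and no edge joins two of these blocks in any round. With respect to $\mathcal H_1$, the derivatives become

$$-2hX+\sum_{l\in T_i}Y_l\qquad\text{and}\qquad lM(X-2Y_l).$$

The path conductances have canceled. Defects within $Y_l$ are zero, and the defect of $x_i,x_j$ is given by (2). In particular, the odd $x_i$ are pairwise adjacent in $\Gamma_1$, and so are the even ones.

Suppose $\delta\le r$ and the tolerance is $\varepsilon$. Then some odd $x_i$ is adjacent to an even one. The iteration stops at $\mathcal H_1$, which has at most $4h+1$ blocks.

Suppose $\delta>(1+\xi_0)r$ and the tolerance is $(1+\xi)\varepsilon$. Every defect between an odd and an even $x_i$ exceeds $\varepsilon+2\xi_0\eta h\ge(1+\xi)\varepsilon$, so $X$ splits by parity. Now the path conductances no longer cancel: in $\dot x_i$, the block of opposite parity has coefficient $g_{i-1}+g_i$. These numbers are $(2N+1)M$ and $(4N-1)M$ at the two ends, and $(4N+2i-1)M$ for $1<i<2N$. They are distinct multiples of $M$, so every $x_i$ becomes a singleton. After that, $y_{i,l}$ and $y_{j,l}$ have defect at least $2lM$ for $i\neq j$. All blocks are thus singletons.

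Hence, for a suitable $c$, an algorithm as in the statement approximates $\delta$ in time $N^{2-\gamma+o(1)}$, including repetitions to reduce its error. This contradicts Theorem 1.

For FDE, a linear part $\alpha z_i+\beta z_j$ of $Q_H$ contributes $\|(\alpha-\beta)(z_i-sz_i-sz_j)\|_1=3|\alpha-\beta|$. So the forward defects of $A^{\mathsf T}$ are three times the backward defects of $A$, and it suffices to triple $\varepsilon$. ∎

The hardness does not rely on long chains in the transitive closure. In case (a) of the construction, any two variables in one block have defect at most $2\varepsilon$.

*Remark 1.* Computing the partition is equally hard when $A$ is the adjacency matrix of a forest. Keep only the edges $x_iy_{i,l}$, and attach new leaves until $x_i$ has degree $2M$ and $y_{i,l}$ has degree $(l+2)M$. Then $n=O(Nh^3)$, and $\mathcal H_1$ consists of $X$, the $Y_l$ and the set of leaves. Defects are at most 2 between leaves, zero within $Y_l$, and given by (2) within $X$. So the output relates $x_1$ and $x_2$ exactly when $\delta\le r$.

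## 4 Upper Bounds

The next result shows that both the exponent and the logarithmic width in Theorem 2 are optimal.

**Theorem 3.** *Given a polynomial system, a partition $\mathcal G$ and $\varepsilon\ge0$, the coarsest $\varepsilon$-BDE or $\varepsilon$-FDE refining $\mathcal G$ can be computed*

- *(a) deterministically in time $\tilde O(np)$;*
- *(b) by a randomized algorithm that never errs, in expected time*
$$\Big(2+\frac{\log n}{k+1}\Big)^{O(k+1)}\cdot\tilde O(p),$$
*where $k$ is the width.*

Both algorithms produce exactly the partitions in (1). We prepare the proof with four lemmas.

*Signatures.* Given $\mathcal H$, we attach three vectors $w_i,a_i,b_i$ to $x_i$. For $\chi=B$, all three are the coefficient vector of $q_i^{\mathcal H}$.

For $\chi=F$, the vector $w_i$ lists the coefficients of the polynomials $\partial_{x_i}Q_H$, indexed by a block and a monomial. For each term $c\,m\,x_i^e$ of $Q_H$, where $e\ge1$ and $m$ is a monomial free of $x_i$, the entries at the three indices $(H,m,e,1),(H,m,e,2),(H,m,e,3)$ are

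$$\big(c,\ 2^ec,\ 0\big)\ \text{ in }a_i,\qquad \big(c,\ -(-2)^ec,\ (2^e+1)(2^e-2)c\big)\ \text{ in }b_i .$$

All other entries are zero. Note that $w_i$ determines $a_i$ and $b_i$.

Call $x_j$ a *partner* of $x_i$ if $j=i$, or if $\chi=F$ and some term of the system contains both variables. There are $O(pd^2)$ pairs of partners.

Indices receive integer codes in order of first use. A vector is stored as a binary tree over these codes, with identical subtrees shared through a dictionary. A *vector operation* reads an entry, writes an entry into a new version of the vector, or finds the first index $\mathrm{fd}(u,v)$ at which two vectors differ ($\infty$ if there is none). Each follows one root-to-leaf path. Its cost is polylogarithmic in the numbers of indices and stored nodes.

**Lemma 1.** *Let $i\ne j$.*

- *(a) If $x_i,x_j$ are adjacent in $\Gamma(\mathcal H)$, then $\|w_i-w_j\|_0\le2k$.*
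- *(b) Their adjacency is determined by $w_i$ and $w_j$, and can be tested with $\tilde O(k+1)$ vector and arithmetic operations.*
- *(c) If they are not partners, then $D^\chi(i,j)=\|a_i-b_j\|_1$. If this value is at most $\varepsilon$, then $\|a_i-b_j\|_0\le5k$.*

*Proof.* For $\chi=B$, each signature has at most $\Delta$ nonzero entries, and integer vectors satisfy $\|\cdot\|_0\le\|\cdot\|_1$. This gives (a) and (c). For (b), list the differing entries one by one. Reject if there are more than $2k$, and otherwise sum the absolute differences.

Let $\chi=F$. Write $Q_H=\sum_{m,e}m\,f_{H,m,e}(x_i,x_j)$, where $m$ is a monomial in the other variables and $f_{H,m,e}$ is homogeneous of degree $e$. The substitution preserves $m$ and $e$, so

$$D^F(i,j)=\sum_{H,m,e}\nu(f_{H,m,e}),\qquad \nu(f)=\|f(x,y)-(x+y)^ef(s,1-s)\|_1.\tag{3}$$

The polynomial inside the norm has at most $(e+1)^2$ terms, and $\nu(f)$ can be evaluated in $d^{O(1)}$ steps.

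(a) The bound $2\Delta$ is immediate. With integer coefficients, if $D^F(i,j)\le\varepsilon$, then the polynomials in its definition have at most $\lfloor\varepsilon\rfloor$ terms in total. Apply $\partial_{x_i}-\partial_{x_j}$ to them. This at most doubles the number of terms and annihilates the substituted part, leaving $w_i-w_j$. The case $D^F(j,i)\le\varepsilon$ is symmetric.

(b) If $(\partial_x-\partial_y)f=0$, then $f$ is a multiple of $(x+y)^e$ and $\nu(f)=0$. So each nonzero summand of (3) is identified by a nonzero entry of $w_i-w_j$. List these entries, and reject if there are more than $2k$. Otherwise evaluate the corresponding summands in both directions, reading their coefficients from $a_i$ and $a_j$.

(c) For non-partners, each form of degree $e\ge1$ is $f=\alpha x^e+\beta y^e$. In $\nu(f)$:

- the terms free of $s$ contribute $|\alpha-\beta|+(2^e-2)|\beta|$;
- those with $s^l$, for $0<l<e$, contribute $2^e(2^e-2)|\beta|$ in total;
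- those with $s^e$ contribute $2^e|\alpha+(-1)^e\beta|$.

The sum equals the contribution of the three associated indices to $\|a_i-b_j\|_1$. Finally, $\|a_i\|_0\le2\Delta$ and $\|b_j\|_0\le3\Delta$, and both vectors are integral when the coefficients are. ∎

*Block names.* We will maintain a subgraph of $\Gamma_t$ with the same components. We store it in the structure of Holm, de Lichtenberg and Thorup [15]. This keeps a spanning forest under edge insertions and deletions in deterministic amortized time $O(\log^2n)$. Its trees can report their sizes in logarithmic time and list their vertices in linear time.

When passing from one round to the next, we insert the new edges first. They merge no components, because the graphs $\Gamma_t$ shrink. We then delete the obsolete edges one at a time. Whenever a component splits, we record its smaller side $Z$.

Blocks are represented in signatures by names. To obtain $\mathcal H_1$, we give every block a new name. In later rounds we go through the recorded sets $Z$ in order and, for each block $H$ meeting $Z$, give $H\cap Z$ a name never used before. A variable is renamed at most $1+\log n$ times, since after the first time each renaming at least halves its component.

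Call $x_i$ *active* in round $t\ge1$ if $w_i$, indexed by names, differs between $\mathcal H_{t-1}$ and $\mathcal H_t$. By Lemma 1(b), an edge can disappear only when an endpoint is active. The next lemma says that the endpoints of a surviving edge are nearly always active together.

**Lemma 2.**

- *(a) All signatures can be kept current with $\tilde O(p)$ writes in total. In particular, there are $\tilde O(p)$ activations.*
- *(b) For any $x_i,x_j$, there are at most $2kd(1+\log n)$ rounds $t$ in which they are adjacent in $\Gamma_t$ and exactly one of them is active.*

*Proof.* (a) For $\chi=B$, a term moves to another index only when one of its variables is renamed. For $\chi=F$, a term of $q_l$ moves only when $x_l$ is renamed, and it affects the signatures of at most $d$ variables. This gives $O(pd\log n)$ writes.

(b) Each index of $w$ in round $t$ has a predecessor in round $t-1$, obtained by replacing its blocks with those containing them. The entry at an index is the sum of the entries at its successors. Call an index *fresh* if it involves a block that has just been renamed. An index has at most one successor that is not fresh, and that successor carries the same names. Consequently, a variable is active exactly when its vector $w$ is nonzero at some fresh index.

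In each round counted by the lemma, $w_i-w_j$ is therefore nonzero at a fresh index. Let $t^*$ be the last such round. By the summation property, each of these fresh indices equals, or is an ancestor of, an index at which $w_i-w_j$ is nonzero in round $t^*$. By Lemma 1(a) there are at most $2k$ of the latter.

Fix one of them, and pick a variable from each of its at most $d$ blocks. Its ancestor in round $t$ is fresh only if one of these variables has just been renamed. This happens in at most $d(1+\log n)$ rounds. ∎

*Neighbor search.* By Lemma 1(c), adjacent non-partners have signatures that differ in few entries. Such vectors can be found quickly in any dimension.

**Lemma 3.** *There is a constant $C$ such that the following holds for all integers $K\ge0$ and all $0<\gamma\le1$. A multiset of vectors can be maintained under $U$ insertions and deletions so as to count, for any query $u$, the members $v$ with $\|u-v\|_0\le K$ and $\|u-v\|_1\le\varepsilon$. Each update or query takes $O\big((C/\gamma^2)^{K+1}U^\gamma\log 2U\big)$ amortized operations. The structure is deterministic and does not depend on $\gamma$.*

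*Proof.* We first build a static structure for $U$ weighted vectors $(v,\beta)$. A query $(u,\alpha)$ counts those with

$$\|u-v\|_0\le K,\qquad \|u-v\|_1+\alpha+\beta\le\varepsilon .$$

To *pull* $(v,\beta)$ toward $z$ means to overwrite entry $\mathrm{fd}(v,z)$ of $v$ by that of $z$, and to add the absolute change to $\beta$. Nothing happens if $v=z$.

Sort the members lexicographically, breaking ties by weight. Every interval of positions is a disjoint union of dyadic intervals, at most two of each length. If $K\ge1$, consider all pairs $Z\subseteq Y$ of dyadic intervals. For each pair, recursively build structures with parameter $K-1$ for $Z$, for $Z$ pulled toward the first vector of $Y$, and for $Z$ pulled toward the last vector of $Y$.

A query counts the qualifying members with $v=u$ by binary search. If $K=0$, it is done. Otherwise we describe the treatment of the members $v<u$; that of $v>u$ is symmetric.

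Split these members into dyadic intervals $Y$. Let $z$ be the last vector of $Y$, so that $v\le z<u$ for $v\in Y$. At the index $j=\min(\mathrm{fd}(v,z),\mathrm{fd}(u,z))$ we have $v_j\le z_j\le u_j$, with at least one strict inequality. Thus

$$0<|u_j-v_j|=|u_j-z_j|+|z_j-v_j| .$$

Pull toward $z$ whichever of $u,v$ differ from $z$ at $j$. This lowers $\|u-v\|_0$ by exactly one and preserves $\|u-v\|_1+\alpha+\beta$.

Which vectors are pulled depends only on whether $\mathrm{fd}(v,z)$ is less than, equal to, or greater than $\mathrm{fd}(u,z)$. Since $\mathrm{fd}(v,z)$ is nondecreasing along $Y$, these cases form three intervals, which binary search finds. Split them into dyadic intervals $Z$. For each, query the appropriate structure with the original or the pulled $(u,\alpha)$, and add up the answers.

For each pair of lengths of $Y$ and $Z$, a query makes at most 24 recursive calls, and a member is copied at most three times. So the query cost and the construction cost per member both satisfy

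$$f_K(U)\le O(\log^22U)+24\sum_{0\le l'\le l\le\log U}f_{K-1}(2^{l'}),\qquad f_{-1}=0 .$$

We have $\log^22U=O(U^\gamma/\gamma^2)$ and

$$\sum_{0\le l'\le l\le\log U}2^{\gamma l'}\le\frac{U^\gamma}{(1-2^{-\gamma})^2}\le\frac{4U^\gamma}{\gamma^2}.$$

Induction gives $f_K(U)\le(C/\gamma^2)^{K+1}U^\gamma$.

For updates we use the method of Bentley and Saxe [4]. Keep the inserted vectors, with weight zero, in static structures whose sizes are distinct powers of two, merging two whenever their sizes coincide. Do the same for the deleted vectors, and subtract the two counts. This costs a factor $O(\log2U)$. ∎

*A stable subgraph.* Draw independent uniform bijections $\rho,\rho':\mathcal S\to\{1,\dots,n\}$, and let $R=2\lceil3\log(n+1)\rceil$. In round $t$, for $0\le r\le R$, the *label* $\ell_r(v)$ of a variable $v$ is the least value of $\rho$ within distance $r$ of $v$ in $\Gamma_t$.

For $r\ge1$, the *parent* $\pi_r(v)$ is the neighbor $u$ of $v$, possibly $v$ itself, with the lexicographically least *key* $(\ell_{r-1}(u),\rho'(u))$. Thus $\ell_r(v)=\ell_{r-1}(\pi_r(v))$. Let $\Sigma_t\subseteq\Gamma_t$ consist of all edges $\{v,\pi_r(v)\}$. Call round $t$ *good* if every $v$ has some $r\le R-2$ with $\ell_r(v)=\ell_{r+2}(v)$.

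**Lemma 4.**

- *(a) In a good round, $\Sigma_t$ and $\Gamma_t$ have the same components.*
- *(b) With probability at least $1/2$, all rounds are good.*
- *(c) For each $v$ and $r\ge1$, the expected number of values that $(\ell_r(v),\pi_r(v))$ takes over all rounds is at most $\log^2(n+1)$.*

*Proof.* (a) Following parents connects $v$ in $\Sigma_t$ to the variable $\rho^{-1}(\ell_r(v))$. If $u$ is adjacent to $v$ in $\Gamma_t$, inclusion of balls gives $\ell_r(v)\ge\ell_{r+1}(u)\ge\ell_{r+2}(v)$. For a suitable $r$ these are equal, so $u$ and $v$ are connected to the same variable.

For the other parts we use a standard fact. Let $J$ be the number of distinct minima of a uniform bijection over a fixed chain of nonempty sets. Order $\mathcal S$ so that these sets are prefixes. Each minimum is then a record, and records occur independently at positions $i$ with probabilities $1/i$. Hence

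$$\mathbb E[2^J]\le\prod_{i=1}^n(1+1/i)=n+1,\qquad \mathbb E[J]\le\log(n+1).\tag{4}$$

The graphs $\Gamma_t$ are fixed by (1) and do not depend on $\rho$ or $\rho'$.

(b) If $v$ violates goodness, its balls have at least $R/2+1$ distinct minima. By (4) and Markov's inequality, this has probability at most $1/(2(n+1)^2)$. Sum over the $n$ variables and the at most $n$ rounds.

(c) The ball of radius $r$ around $v$ shrinks over time. So $\ell_r(v)$ never decreases, and by (4) it takes at most $\log(n+1)$ values in expectation. Now condition on $\rho$. During the rounds in which $\ell_r(v)=\lambda$, the parent minimizes $\rho'$ over the neighbors $u$ with $\ell_{r-1}(u)\le\lambda$. These sets shrink and do not depend on $\rho'$, so (4) applies again. ∎

We can now assemble the two algorithms.

*Proof of Theorem 3.* (a) Store all defects, and keep the whole of $\Gamma_t$ in the connectivity structure. By Lemma 2(a) there are $\tilde O(p)$ coefficient changes, counting the initial insertion of the terms. Each affects $O(dn)$ defects. In each of them it changes one absolute value if $\chi=B$, or one summand of (3) if $\chi=F$. After each round, inspect the affected pairs and delete the edges that have disappeared. Connectivity costs $\tilde O(n^2)$ in total, and $n\le p$.

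(b) Keep $\Sigma_t$ in the connectivity structure. Store the labels, the parents and, for each variable and level $r$, the list of its children. For each level, also store the variables in a binary trie over their keys. It has depth $O(\log n)$, and its nodes are created on demand. Each node holds two structures from Lemma 3 with $K=5k$, containing the vectors $a_j$ and $b_j$, respectively, of the variables below it.

To *compute the parent* of $x_i$ at a level, temporarily remove its partners from that trie and test them directly by Lemma 1(b). By Lemma 1(c), a remaining neighbor lies below a node exactly when querying its $b$-vectors with $a_i$, or its $a$-vectors with $b_i$, gives a positive count. One descent therefore finds the remaining neighbor of least key, if there is one. Compare it with the adjacent partners, which include $x_i$, and reinsert the partners. This takes $O(\log n)$ updates, queries and tests per partner.

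In round 0, compute all parents level by level. In each later round:

1. Update the signatures. Replace those of each active variable in the $O(R\log n)$ trie nodes that hold them.
2. Test every edge $\{v,\pi_r(v)\}$ with an active endpoint. Mark $(v,r)$ if the edge has disappeared.
3. For $r=1,\dots,R$, recompute the parent and label of each marked $(v,r)$. If $\ell_r(v)$ changes and $r<R$, move $v$ in the trie of level $r+1$, and mark $(v',r+1)$ for every $v'$ with $\pi_{r+1}(v')=v$.

Neighborhoods only shrink and keys only increase. An unmarked parent therefore remains correct, whereas for a marked pair the least key strictly increases. So each recomputation gives a new value of $(\ell_r(v),\pi_r(v))$.

We check goodness for all variables in round 0, and afterwards for those whose labels change. If the check fails, we restart with new bijections. By Lemma 4(a), a completed run follows (1) exactly. By Lemma 4(b), the expected total cost is at most twice the expected cost of one run.

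It remains to bound that cost.

- *Step 1* makes $\tilde O(p)$ updates, by Lemma 2(a).
- *Step 3 and round 0* compute each parent at most $\log^2(n+1)$ times in expectation, by Lemma 4(c). Summing over partners gives $\tilde O(p)$ expected updates, queries and tests. The same count bounds the changes to $\Sigma_t$.
- *Step 2* makes $\tilde O(p)$ tests in which $v$ is active. Consider the tests in which only the parent is active. For each value of $(\ell_r(v),\pi_r(v))$, at most $2kd(1+\log n)$ of them succeed, by Lemma 2(b), and at most one fails. Their expected number is thus $\tilde O((k+1)n)$.

In the worst case, a structure from Lemma 3 receives $O(n^2)$ updates per round, so $U=O(n^3)$. By Lemma 3 with $\gamma=1$, a run stores at most $2^{O(k)}(pd)^{O(1)}$ nodes, so a vector operation takes time $\tilde O(k+1)$. Applying the lemma with $\gamma/3$ in place of $\gamma$, the expected time is

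$$(2/\gamma)^{O(k+1)}\,n^\gamma\cdot\tilde O(p)$$

for every $0<\gamma\le1$. Choose $\gamma=\min(1,(k+1)/\log n)$. ∎

*Example 2.* In Example 1, the set $\{x_5\}$ is the smaller side of the split produced by $\Gamma_1$. Only $x_5$ is renamed, and only $w_5$ changes. The edges $x_2x_3$ and $x_3x_4$ are not examined again.

Theorems 2 and 3 combine as follows.

**Corollary 1.** *Fix $d\ge1$, and consider computing the coarsest $\varepsilon$-BDE, or the coarsest $\varepsilon$-FDE, on inputs of degree at most $d$ and width at most $f(n)$.*

- *If $f$ is bounded, expected time $\tilde O(p)$ suffices.*
- *If $f(n)=o(\log n)$, expected time $p^{1+o(1)}$ suffices.*
- *If $f(n)=\omega(\log n)$, time $\tilde O(p^2)$ suffices, and under SETH time $O(p^{2-\gamma})$ does not, for any $\gamma>0$.*

*Proof.* The first factor in Theorem 3(b) is polylogarithmic for bounded $k$, and is $n^{o(1)}$ for $k=o(\log n)$. The last item follows from Theorem 3(a) and Theorem 2, whose instances have $p=O(n)$ and $k\le c\log n$. ∎

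For the same reason, SETH excludes time $2^{o(k)}p^{2-\gamma}$. The exponential dependence on the width in Theorem 3(b) is thus necessary under SETH.

## 5 Conclusion

For fixed degree, approximate differential equivalences can be computed almost as fast as exact ones when the width is sublogarithmic. Under SETH, the cost becomes quadratic once the width is superlogarithmic. For graphs, the transition occurs at a tolerance of about $\log n$ edges.

These results concern the computation of the partition, and leave the cost of the error certificate of [8] unchanged. We have not implemented the algorithm of Theorem 3(b), whose logarithmic factors are large. We also leave open the exact exponent at width $c\log n$ for fixed $c$, the optimal time for dense systems of large width, and whether randomness can be removed.
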